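\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\tr}{tr}

\title{Adaptive Sampling on Turnstile Streams:\\ Exponential Space or a Second Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
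Adaptive sampling summarizes an $n\times d$ matrix by picking $k$ rows in sequence, each with probability proportional to the $p$-th power of its distance from the span of the earlier ones. The main theorem of Mahabadi, Razenshteyn, Woodruff and Zhou (STOC 2020) states that, for $p\in\{1,2\}$, one pass over a turnstile stream and $\poly(d,k,1/\eps,\log n)$ bits suffice to simulate this process to total variation distance $\eps$. We show that this statement is false, and we replace it by nearly optimal bounds.

For every $p>0$, one pass requires $\min\{\Omega(n),2^{\Omega(k)}\}$ bits, already for $\eps=1/3$, $d=k$ and polynomially bounded integer entries. For every $p\in(0,2]$ we give a one-pass algorithm that uses $\tO(2^k/\eps)$ bits, independently of $d$, and we show that the exponent of $\eps$ cannot be lowered for all $k$. A second pass removes both the exponential cost and the dependence on $\eps$. With two passes we achieve distance $1/\poly(n)$ and return the exact rows, using $\tO(dk+k^{5/2})$ bits, or $\tO(dk)$ bits when the rank is at least $2k$. Finally, we give a new proof of the earlier one-pass guarantee for row subset selection, and lower its space from $\tO(d^3k^6)$ to $\tO(dk^2)$.
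\end{abstract}

\section{Introduction}

Many data summarization tasks ask for a few rows of a matrix $A$ whose span is close to all of its rows. Row subset selection, subspace approximation and projective clustering are examples. Adaptive sampling is a standard method for all three~\cite{DRVW06,DV06,DV07}. It maintains the span $F$ of the rows chosen so far, and it chooses the next row $a_i$ with probability proportional to $\dist(a_i,F)^p$.

In a turnstile stream, $A$ is given as a sequence of additive updates to single entries. Since each round of adaptive sampling depends on the preceding rounds, the obvious implementation reads the stream again for each round. Mahabadi, Razenshteyn, Woodruff and Zhou~\cite{MRWZ20} observed that a linear sketch of the rows can be projected away from $F$ after the stream has ended. Such a sketch returns only a noisy copy of each sampled row, so their algorithm builds $F$ from noisy rows. Their main theorem \cite[Theorems 1.2, 3.4 and A.7]{MRWZ20} asserts that the sampled indices are still within total variation distance $\eps$ of true adaptive sampling. The stated space is $O(d^3k^6\eps^{-3}\log^6n)$ bits for $p=2$ and $\poly(d,k,1/\eps,\log n)$ bits for $p=1$. We know of no later improvement or correction.

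\subsection{Our Contributions}

Call a streaming algorithm an \emph{$\eps$-sampler} if, on every input of rank at least $k$, the law of its $k$ output indices is within total variation distance $\eps$ of adaptive sampling. Our upper bounds hold for the ordered sequence of indices, and our lower bounds hold for the unordered set. Constants may depend on $p$, and $\tO$ hides factors $\polylog(n)$.

\paragraph{One pass needs exponential space.}
The polynomial in~\cite{MRWZ20} cannot be replaced by a better one, because no polynomial bound is true.

\begin{theorem}\label{thm:intro-lb}
For every $p>0$ there are $\alpha,C,k_0>0$ such that the following holds for $k_0\le k\le\min\{d,n/4\}$ and $\eps\le1/3$. Every one-pass $\eps$-sampler for integer matrices with entries bounded by $n^C$ uses $\Omega(\min\{n,2^{\alpha k}\})$ bits. If $n\ge2^k/\eps$, it uses $\Omega(2^{\alpha k}\eps^{-1+C/k})$ bits. (See Theorems~\ref{thm:lb} and~\ref{thm:lb-eps}.)
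\end{theorem}

In particular, $\Omega(n)$ bits are needed for some $d=k=O(\log n)$, which contradicts \cite[Theorem 1.2]{MRWZ20}. The gap in that paper is in the inductive step of its Lemma~3.2. The step needs an orthonormal basis adapted to the noisy first row followed by the later sampled rows. It uses the estimates of Claim~3.3, which concern the noisy first row followed by the \emph{orthogonalized} later rows. The two lists span different subspaces, because the later rows have components along the true first row. The discrepancy can grow exponentially.

\paragraph{A matching one-pass algorithm.}

\begin{theorem}\label{thm:intro-one}
For every $p\in(0,2]$ there is a one-pass turnstile $\eps$-sampler that uses $\tO(2^k/\eps)$ bits. (See Theorem~\ref{thm:one}.)
\end{theorem}

Thus, for large $k\ge C'\sqrt{\log(1/\eps)}$ and $n\ge2^k/\eps$, the one-pass complexity is $2^{\Theta(k)}/\eps$ up to $\polylog(n)$ factors. We do not determine the base of the exponential. Compared with the bound stated in~\cite{MRWZ20}, Theorem~\ref{thm:intro-one} removes the factor $d^3$ and replaces $\eps^{-3}$ by $\eps^{-1}$. Up to logarithmic factors, it is the smaller of the two whenever $k\le\log_2(d^3/\eps^2)$.

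\paragraph{Two passes.}
By Theorem~\ref{thm:intro-lb}, polynomial space requires a second pass. With that pass, the space, the error and the returned rows all become essentially as good as possible.

\begin{theorem}\label{thm:intro-two}
For every $p\in(0,2]$ and every constant $c$, there is a two-pass turnstile $n^{-c}$-sampler that returns the sampled rows exactly and uses $\tO(dk+k^{5/2})$ bits. Under the promise $\rank(A)\ge2k$, it uses $\tO(dk)$ bits. (See Theorem~\ref{thm:two}.)
\end{theorem}

The output alone has $dk$ entries. We do not know whether the term $k^{5/2}$ is needed; it matters only when $d<k^{3/2}$. Deshpande and Pratap~\cite{DP21,DP22} reduce the number of passes in subset selection by replacing adaptive rounds with Markov chains. Their algorithms read whole rows and do not handle entry updates.

\paragraph{Row subset selection.}
Our lower bound does not affect the single-round samplers of~\cite{MRWZ20}, or their extension by Munteanu and Omlor~\cite{MO24}. It also does not contradict the applications stated in~\cite{MRWZ20}, although several of them are derived from the refuted theorem. We prove the first of these by a different argument, in less space than the $\tO(d^3k^6)$ of the original derivation. We do not revisit the others. Let $A_k$ denote the best rank-$k$ approximation to $A$.

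\begin{theorem}
There is a one-pass turnstile algorithm that uses $\tO(dk^2)$ bits and returns $k$ noisy rows whose span $F$ satisfies $\sum_j\dist(a_j,F)^2\le16(k+1)!\,\norm{A-A_k}_F^2$ with probability at least $2/3$. (See Theorem~\ref{thm:rss}.)
\end{theorem}

\subsection{Techniques}

\paragraph{One-pass sampler.}
We keep two ideas of~\cite{MRWZ20}: projecting the sketch after the stream, and a hybrid argument that adds the noise of one round at a time. Our single-round sampler combines subsampling~\cite{IW05}, CountSketch~\cite{CCF04} and rejection based on an estimated weight, as in~\cite{WXZ25}. Its noise is a random signed sum of other rows. All later sampling weights are powers of norms of wedge products, and these products are affine in the noise, so the first-order error cancels. An inequality of Schoenberg then shows that the sensitivity to the noise at most doubles in each round. For $p=2$, a doubling bound for a different quantity, the approximation error, appears in~\cite{CETW25}.

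\paragraph{Two-pass sampler.}
We run adaptive sampling in continuous time, with an exponential clock $E_j$ for each row. We show that every selected row has a large ridge leverage score~\cite{CMM17} in the matrix with rows $E_j^{-1/p}a_j$. This matrix can be sketched without knowing the selections. The first pass finds its $\tO(k)$ rows of large score, and the second pass stores them. Exponential scaling is standard in $L_p$ sampling~\cite{JW18}, and it is used with two passes for sampling without replacement in~\cite{CPW20}. For spectral bounds on the residual of adaptive sampling with $p=2$, see~\cite{Epp26}.

\paragraph{Lower bounds.}
We construct a matrix on which adaptive sampling usually selects a submatrix whose least singular value is exponentially smaller than that of the whole matrix. This amplifies one bit from the early part of the stream until it decides the last round. The closest earlier result is due to Shah and Urschel~\cite{SU26}, who showed that Gaussian elimination with randomized partial pivoting can have nearly exponential growth. We need a similar instability for adaptive sampling, with a truly exponential rate and with entries of size $2^{O(k)}$. We start from a constant-size example, and repeatedly double its size while nearly squaring its gain.

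\paragraph{Paper organization.}
Section~\ref{sec:sampler} gives the single-round sampler. Sections~\ref{sec:one} and~\ref{sec:two} give the one-pass and two-pass algorithms, and Section~\ref{sec:app} treats row subset selection. Section~\ref{sec:lb} proves the lower bounds and does not depend on Sections~\ref{sec:sampler}--\ref{sec:app}.

\subsection{Preliminaries}

The input is an integer matrix $A$ with rows $a_1,\dots,a_n\in\R^d$ and rank at least $k$. The dimension, the stream length and the updates are bounded by $\poly(n)$. Space is the number of bits kept between updates, including random seeds. We do not restrict the computation performed at the end of a pass. The lower bounds hold even if random bits are free.

For a subspace $F$ of dimension less than $k$, put
\[
Z(F)=\sum_j\dist(a_j,F)^p>0,\qquad \pi_F(i)=\frac{\dist(a_i,F)^p}{Z(F)}.
\]
Adaptive sampling starts at $F=\{0\}$. In each round it draws $i\sim\pi_F$ and adds $a_i$ to $F$.

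Unmarked norms are Euclidean or operator norms, and logarithms of scalars are in base two. The norm $\norm{v_1\wedge\dots\wedge v_t}$ is the volume of the parallelepiped spanned by $v_1,\dots,v_t$. In error terms $n^{-c}$, the constant $c$ can be made as large as desired, and ``with high probability'' means with probability $1-n^{-c}$. The integer $L$ is a sufficiently large constant multiple of $\log n$. By the Chernoff bound, a sum of independent $[0,1]$ variables with total mean $\mu$ is at most $2\mu+L/2$ with high probability.

For $0<p\le2$ and vectors $x,y$ in a Euclidean space,
\begin{equation}\label{eq:sym}
\norm y^p-\norm x^p\le\big(\norm{y+x}\,\norm{y-x}\big)^{p/2}\le\frac{\norm{y+x}^p+\norm{y-x}^p}{2}\le\norm y^p+\norm x^p.
\end{equation}
The first inequality follows from $\ip{y+x}{y-x}=\norm y^2-\norm x^2$ and the subadditivity of $t^{p/2}$. The second is AM--GM. The third follows from the parallelogram law and the concavity and subadditivity of $t^{p/2}$. By induction, independent uniform signs $\zeta_l$ satisfy
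\begin{equation}\label{eq:type}
\E\Big\lVert\sum_l\zeta_lx_l\Big\rVert^p\le\sum_l\norm{x_l}^p.
\end{equation}

A \emph{CountSketch table} with $b$ buckets gives each row an independent uniform bucket and sign, and stores the signed sum of the rows in each bucket. We analyze all algorithms with independent randomness, and then shorten the seeds in the standard way~\cite{Ind06}.

\begin{lemma}\label{lem:prg}
Suppose a procedure scans a random tape of $N$ blocks at most twice, in order. Suppose each block, and the state kept between blocks, has at most $S\ge\log N$ bits. Then the tape can be generated from a seed of $O(S\log N)$ bits while changing the law of the final state by at most $2^{-S}$.
\end{lemma}
\begin{proof}
Nisan's generator~\cite{Nis92} with seed length $O(S\log N)$ fools every one-scan test with $3S$ bits of state, with error $2^{-3S}$. There are $2^{2S}$ possible pairs of states at the ends of the two scans. Whether a given pair occurs can be tested in one scan with $2S$ bits. Sum the errors over all pairs.
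\end{proof}

A linear sketch does not depend on the order of the updates. For fixed $A$, it can therefore be computed in one scan of a tape whose $j$-th block holds the randomness of row $j$.

\section{$L_{p,2}$ Sampler with Symmetric Noise}\label{sec:sampler}

In Sections~\ref{sec:sampler}--\ref{sec:two} we fix $p\in(0,2]$. This section implements one round of sampling, with the following guarantee.

\begin{definition}
A \emph{$\gamma$-noisy sample at $F$} is a random pair $(i,r)$ with $r=a_i+\sum_{l\in U}\zeta_la_l$. Here $i\sim\pi_F$, the random set $U\subseteq[n]\setminus\{i\}$ satisfies $\Pr[l\in U\mid i]\le\gamma\,\pi_F(i)$ for every $l$, and the $\zeta_l$ are uniform signs, independent of each other and of $(i,U)$.
\end{definition}

Given $i$, the noise $r-a_i$ is symmetric. By~\eqref{eq:type}, every linear map $T$ into a Euclidean space satisfies
\begin{equation}\label{eq:noise}
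\E\big[\norm{T(r-a_i)}^p\,\big|\,i\big]\le\gamma\,\pi_F(i)\sum_l\norm{Ta_l}^p.
\end{equation}

\subsection{Algorithm Description}

Algorithm~\ref{alg:trial} performs one trial. After the stream, it receives a matrix $P$ and a number $\Theta\ge\sum_jw_j$, where $w_j=\norm{a_jP}^p$. Both are independent of the trial's randomness.

For a row $i$ and a table, the \emph{estimate} $\hat a_i$ is $a_i$ plus the sign of $i$ times the signed sum of the other rows stored in the bucket of $i$. This is defined even when $i$ is not stored in the table. When $i$ is stored, the estimate can be read from the table.

\begin{algorithm}[htb]
\caption{One trial, with $b\ge40L$ buckets}\label{alg:trial}
\begin{algorithmic}[1]
\State Give each row an independent depth $D_j\in\{0,\dots,L\}$ with $\Pr[D_j\ge h]=2^{-h}$.
\State \textbf{Streaming stage:} for each level $h\in\{0,\dots,L\}$, keep $L+2$ independent tables of the rows with $D_j\ge h$.
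\State \textbf{After the stream:} let $m_{i,h}$ be the median of $\norm{\hat a_iP}$ over the first $L$ tables of level $h$.
\State Let $h(i)$ be the least $h$ with $m_{i,h}^p\ge2^{-h}\Theta$, or $\infty$ if there is none.
\State List the rows with $h(i)\le D_i$. If there are more than $L$, fail.
\State Choose one of $L$ list positions uniformly. If it is empty, fail. Otherwise let $i$ be its row.
\State Accept with probability $\min\{1,2^{h(i)}\norm{\hat a_iP}^p/(20\Theta)\}$, using table $L+1$ of level $h(i)$. Otherwise fail.
\State \Return $i$ and the estimate $r=\hat a_i$ from table $L+2$ of level $h(i)$.
\end{algorithmic}
\end{algorithm}

Deciding whether $h(i)\le D_i$ uses only levels that store row $i$, so the algorithm can be carried out. Note also that $h(i)$ is independent of $D_i$. Let $U$ be the set of other stored rows that share the bucket of $i$ in the last table. The signs of that table are used only to form $r$, so they are independent of $(i,U)$.

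\subsection{Analysis}

\begin{lemma}\label{lem:trial}
Algorithm~\ref{alg:trial} agrees, except with probability $4L/b+n^{-c}$, with an idealized trial whose output has the same form and which satisfies
\[
\Pr[\text{output }i]=\frac{w_i}{20L\Theta}\pm n^{-c},\qquad
\Pr[\text{output }i\text{ and }l\in U]\le\frac{16}{Lb}\Big(\frac{w_i}{\Theta}\Big)^2.
\]
\end{lemma}
\begin{proof}
Rescale so that $\Theta=1$. Let $\mathcal G$ be the event that
\begin{enumerate}
\item[(a)] $\sum_{l:D_l\ge h}\min\{1,2^hw_l\}\le L$ for every $h$;
\item[(b)] at most $L$ rows have $2^{-D_i}\le4w_i$;
\item[(c)] $\big|m_{i,h}-\norm{a_iP}\big|\le\frac12\,2^{-h/p}$ for all $i$ and $h$.
\end{enumerate}
The quantities in (a) and (b) have means at most $1$ and $4$, so both conditions hold with high probability. Fix depths that satisfy (a). Let $\xi=\hat a_i-a_i$ be the noise in one table of level $h$. Use a union bound for collisions with rows that have $2^hw_l>1$, and~\eqref{eq:type} for the other rows. This gives
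\begin{equation}\label{eq:bucket}
\E\min\{1,2^h\norm{\xi P}^p\}\le L/b.
\end{equation}
A single estimate therefore violates the accuracy in (c) with probability at most $4L/b\le1/10$. Taking medians shows that $\mathcal G$ holds with high probability.

Assume $\mathcal G$. If $h(i)$ is finite, then (c) at level $h(i)$, and at level $h(i)-1$ when $h(i)>0$, gives $1/4\le2^{h(i)}w_i\le5$. If $h(i)=\infty$, then $w_i\le5\cdot2^{-L}$. By (b), the list does not overflow.

The idealized trial fails outside $\mathcal G$. On $\mathcal G$, it accepts the chosen row with probability exactly $2^{h(i)}w_i/20$. To compare the two trials, let $y$ and $x$ be $a_iP$ and $\xi P$ multiplied by $(2^{h(i)}/20)^{1/p}$. Then $\norm y\le1/2$. The average of the two numbers $\min\{1,\norm{y\pm x}^p\}$ is within $4\min\{1,\norm x^p\}$ of $\norm y^p$. This follows from~\eqref{eq:sym} if $\norm x\le1/2$, and it is trivial otherwise. Since $\xi$ is symmetric, \eqref{eq:bucket} shows that the two acceptance probabilities differ by at most $4L/b$.

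The idealized trial outputs $i$ with probability
\[
\tfrac1L\,\E\big[\one_{\mathcal G}\,\one_{D_i\ge h(i)}\min\{1,2^{h(i)}w_i/20\}\big].
\]
Drop $\one_{\mathcal G}$ at cost $n^{-c}$ and average over $D_i$. The result is $\frac1L\E\min\{2^{-h(i)},w_i/20\}=w_i/(20L)\pm n^{-c}$.

For the second bound, the event requires both $2^{-D_i}\le4w_i$ and $2^{-D_l}\le4w_i$, which has probability at most $16w_i^2$. It also requires the right list position and a collision in the last table. These have conditional probabilities $1/L$ and $1/b$.
\end{proof}

\begin{theorem}\label{thm:round}
Let $1/\poly(n)\le\gamma\le1$ and $2Z(F)\le\Theta\le Z(F)\polylog(n)$. Let $P$ be a random matrix, and suppose there is a high-probability event $\mathcal P$ such that, for all $j$,
\[
w_j\le2\dist(a_j,F)^p\ \text{ on }\mathcal P,\qquad \E[w_j\one_{\mathcal P}]=(1\pm n^{-c})\dist(a_j,F)^p.
\]
Run $\polylog(n)$ independent trials with $b=\tO(1/\gamma)$, each with its own copy of $P$. Then the first successful output is within total variation distance $\gamma$ of a $\gamma$-noisy sample at $F$.
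\end{theorem}
\begin{proof}
Let $\rho=Z(F)/(20L\Theta)\ge1/\polylog(n)$, and use $\lceil L/\rho\rceil$ trials. Replace them by idealized trials that also fail outside $\mathcal P$. For suitable $b$ this costs at most $\gamma/2$.

By Lemma~\ref{lem:trial}, each trial now outputs $i$ with probability $\rho\,\pi_F(i)\pm n^{-c}$. Hence some trial succeeds with high probability, and the first successful index has law within $n^{-c}$ of $\pi_F$. The first success also satisfies
\[
\Pr[\text{output }i\text{ and }l\in U]\le\frac{32}{\rho Lb}\,\pi_F(i)^2\le\gamma\,\pi_F(i)^2.
\]
Scale down the mass of each index whose probability exceeds $\pi_F(i)$, and fill each deficit with outcomes that have $U=\emptyset$. This moves mass $n^{-c}$ and produces a $\gamma$-noisy sample.
\end{proof}

\section{Noisy Adaptive Sampling in One Pass}\label{sec:one}

The \emph{$\gamma$-noisy process} starts at $F_0=\{0\}$. In round $t$ it draws a $\gamma$-noisy sample $(i_t,r_t)$ at $F_{t-1}$ and sets $F_t=F_{t-1}+\R r_t$. The following inequality limits how fast its noise is amplified.

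\begin{lemma}\label{lem:double}
Let $\omega$ be a wedge product of rows, possibly empty. Whenever the denominators are nonzero,
\[
\frac{\sum_{l,j}\norm{a_l\wedge\omega\wedge a_j}^p}{\sum_j\norm{a_i\wedge\omega\wedge a_j}^p}
\le2\,\frac{\sum_l\norm{a_l\wedge\omega}^p}{\norm{a_i\wedge\omega}^p}.
\]
\end{lemma}
\begin{proof}
Let $y_l$ be the component of $a_l$ orthogonal to the factors of $\omega$. Discard the rows with $y_l=0$, and let $\theta_{lj}$ be the angle between $y_l$ and $y_j$. Then $\norm{a_l\wedge\omega}=\norm\omega\norm{y_l}$ and $\norm{a_l\wedge\omega\wedge a_j}=\norm\omega\norm{y_l}\norm{y_j}\sin\theta_{lj}$. In terms of the probability vector $\nu_l\propto\norm{y_l}^p$, the claim reads
\[
\sum_{l,j}\nu_l\nu_j\sin^p\theta_{lj}\le2\sum_j\nu_j\sin^p\theta_{ij}.
\]
Let $\Pi_l$ be the orthogonal projector onto $\R y_l$, and put $v_l=(\Pi_l-\Pi_i)/\sqrt2$. Then $\norm{v_l-v_j}_F=\sin\theta_{lj}$ and $\norm{v_j}_F=\sin\theta_{ij}$. Schoenberg~\cite{Sch38} proved that the kernel $K(v,v')=\norm v^p+\norm{v'}^p-\norm{v-v'}^p$ is positive semidefinite on every Euclidean space when $0<p\le2$. The claim is exactly $\sum_{l,j}\nu_l\nu_jK(v_l,v_j)\ge0$.
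\end{proof}

\begin{lemma}\label{lem:tv}
The indices $(i_1,\dots,i_k)$ of the $\gamma$-noisy process are within total variation distance $2^{k+2}\gamma$ of adaptive sampling.
\end{lemma}
\begin{proof}
Let hybrid $t$ run $t$ noisy rounds followed by $k-t$ exact rounds. It suffices to show that hybrids $t-1$ and $t$ are within distance $2^{k-t+2}\gamma$.

Condition on the first $t-1$ rounds, and project all vectors orthogonally to $F_{t-1}$. Both hybrids now draw $i\sim\pi$, where $\pi(i)\propto\norm{a_i}^p$. Fix $i$ and the noise $\xi$ of this round. Let $\mu$, $\mu_+$ and $\mu_-$ be the laws of $k-t$ exact rounds started from the spans of $a_i$, $a_i+\xi$ and $a_i-\xi$. Since the noise is symmetric, it suffices to bound the expectation, over $i$ and $\xi$, of the distance between $\mu$ and $(\mu_++\mu_-)/2$.

\emph{One step.} Let $T$ be a prefix that has positive probability under $\mu$, and let $\omega$ be the wedge product of its rows. Put
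\[
Y_j=a_i\wedge\omega\wedge a_j,\qquad X_j=\xi\wedge\omega\wedge a_j,\qquad
Z=\sum_j\norm{Y_j}^p,\qquad \eta_T=\frac1Z\sum_j\norm{X_j}^p.
\]
Let $q$, $q_+$ and $q_-$ be the laws of the index that follows $T$ in the three processes. Then $q(j)=\norm{Y_j}^p/Z$. If $\eta_T<1$, the sums $Z_\pm=\sum_j\norm{Y_j\pm X_j}^p$ are nonzero, and $q_\pm(j)=\norm{Y_j\pm X_j}^p/Z_\pm$. By~\eqref{eq:sym},
\[
\sqrt{Z_+Z_-}\le\frac{Z_++Z_-}2\le(1+\eta_T)Z,\qquad
\sqrt{q_+(j)q_-(j)}\ge\frac{\norm{Y_j}^p-\norm{X_j}^p}{(1+\eta_T)Z}.
\]
It follows that
\begin{equation}\label{eq:step}
\sum_j\Big(q(j)-\sqrt{q_+(j)q_-(j)}\Big)^+\le2\eta_T.
\end{equation}
This bound is trivial if $\eta_T\ge1$.

\emph{All steps.} We have $(\mu_++\mu_-)/2\ge\sqrt{\mu_+\mu_-}$ pointwise, and $(1-\prod_sx_s)^+\le\sum_s(1-x_s)^+$ for nonnegative $x_s$. Let $T_s$ be the prefix of length $s$. Then~\eqref{eq:step} gives
\[
d_{\mathrm{TV}}\Big(\mu,\frac{\mu_++\mu_-}2\Big)
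\le\E_\mu\Big(1-\frac{\sqrt{\mu_+\mu_-}}{\mu}\Big)^+
\le2\sum_{s=0}^{k-t-1}\E_\mu\,\eta_{T_s}.
\]

\emph{Averaging.} Write the inequality of Lemma~\ref{lem:double} as $\Psi_T\le2R_T$. By~\eqref{eq:noise}, $\E_\xi\,\eta_T\le\gamma\,\pi(i)\Psi_T$. Moreover,
\[
\sum_{j:q(j)>0}q(j)R_{(T,j)}=\frac1Z\sum_{j:q(j)>0}\sum_l\norm{a_l\wedge\omega\wedge a_j}^p\le\Psi_T\le2R_T.
\]
Since $R_\emptyset=1/\pi(i)$, induction gives $\E_\mu\Psi_{T_s}\le2^{s+1}/\pi(i)$. The distance between the two hybrids is therefore at most $2\gamma\sum_{s<k-t}2^{s+1}\le2^{k-t+2}\gamma$.
\end{proof}

It remains to run the noisy process without storing $d$-dimensional vectors.

\begin{theorem}\label{thm:one}
For $p\in(0,2]$ there is a one-pass turnstile $\eps$-sampler that uses $\tO(2^k/\eps)$ bits.
\end{theorem}
\begin{proof}
If $2^k/\eps>nd$, store $A$. Otherwise $k=O(\log n)$, and $\gamma=2^{-k-3}\eps$ is at least $1/\poly(n)$. We apply Theorem~\ref{thm:round} in each round, with fresh randomness.

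\emph{The matrix $P$.} Let $G$ be a $d\times m$ standard Gaussian matrix, where $m$ is a large multiple of $k+L$. Let $\Pi$ project orthogonally to $FG$. The image under $G$ of the component of $a_j$ orthogonal to $F$ is independent of $FG$. Hence $\norm{a_jG\Pi}$ is distributed as $\dist(a_j,F)\,\chi$, where $\chi$ is a chi variable with $m-\dim F$ degrees of freedom. Take $P=G\Pi/(\E\chi^p)^{1/p}$. By concentration of $\chi$, the hypotheses of Theorem~\ref{thm:round} on $P$ hold, and with high probability also $w_j\ge\frac12\dist(a_j,F)^p$ for all $j$.

With high probability, $\norm{vG}\ge\norm v$ for every $j$ and every $v\in F+\R a_j$. On this event, rounding $G$ to $O(\log n)$ bits changes each such $\norm{vG}$ by a factor $1\pm n^{-c}$. The same then holds for $\dist(a_jG,FG)$. So we may use the rounded matrix.

\emph{The number $\Theta$.} In each round, take one more copy of $P$. The sum of the $p$-th powers of the absolute entries of $AP$ lies between $Z(F)/2$ and $2mZ(F)$. The $p$-stable linear sketch of Indyk~\cite{Ind06} uses $\polylog(n)$ bits and estimates the $\ell_p$ norm of a fixed vector within a factor $2$, with high probability. Apply it to the columns of $AG$. By linearity we obtain sketches of the columns of $AP$, and hence a valid $\Theta$.

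\emph{The algorithm.} Let $\mathbf G$ be the concatenation of all the matrices $G$. It has $\polylog(n)$ columns. Apply every sketch to $A\mathbf G$. Round $t$ returns $i_t$ and $r_t\mathbf G$. These outputs determine $F_tG$ for every block $G$, which is all that the later rounds need. The subspace $F_t$ is independent of the sketches and Gaussian blocks of later rounds. By Theorem~\ref{thm:round} and Lemma~\ref{lem:tv}, the total error is at most $k\gamma+2^{k+2}\gamma+n^{-c}\le3\eps/4$. The sketches occupy $\tO(1/\gamma)$ bits.

\emph{Seeds.} With all other randomness fixed, a trial takes one scan of its row randomness to build its tables and one scan to form its list. Apply Lemma~\ref{lem:prg} to one trial at a time. Finally, the output depends on $\mathbf G$ only through the sketches, which can be computed in one scan of the rows of $\mathbf G$. So Lemma~\ref{lem:prg} applies to $\mathbf G$ as well.
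\end{proof}

Appending an identity matrix to $\mathbf G$ multiplies the space by at most $d$ and makes the algorithm return the noisy rows $r_t$ themselves, as in~\cite{MRWZ20}.

\section{Exact Adaptive Sampling in Two Passes}\label{sec:two}

\subsection{Finding Rows of Large Ridge Leverage}

For a matrix $B$ with rows $b_j$, let $\lambda(B)$ be $1/k$ times its squared Frobenius distance from the matrices of rank at most $k$. The ridge leverage score~\cite{CMM17} of row $i$ is
\[
\lev_i(B)=\max_x\frac{\ip{b_i}{x}^2}{\norm{Bx}^2+\lambda(B)\norm x^2},
\]
where $0/0=0$. The scores sum to $\sum_j\sigma_j^2/(\sigma_j^2+\lambda(B))\le2k$, where $\sigma_j$ ranges over the nonzero singular values. The next proof uses the usual list-recovery argument for hash tables.

\begin{lemma}\label{lem:pool}
Let $0<\theta\le1$. From $L$ independent CountSketch tables of $B$ with $b=\lceil8000k/\theta\rceil$ buckets, one can compute a set of at most $b$ indices that, with high probability, contains every $i$ with $\lev_i(B)\ge\theta$.
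\end{lemma}
\begin{proof}
View each table as a matrix $SB$. Mark the buckets whose score in $SB$ is at least $\theta/40$. At most $80k/\theta\le b/100$ buckets of each table are marked. List every index that is hashed to a marked bucket in at least half of the tables, and truncate the list at $b$ indices.

Suppose $\lev_i(B)\ge\theta$, with maximizer $x$. We have $\E\norm{SBx}^2=\norm{Bx}^2$. Also $\E\lambda(SB)\le\lambda(B)$, because $S$ maps the best rank-$k$ approximation of $B$ to a matrix of rank at most $k$. So with probability $0.9$, the denominator at $x$ grows by a factor of at most $10$. The other rows in the bucket of $i$ contribute to its inner product with $x$ a term with second moment at most $\norm{Bx}^2/b\le\ip{b_i}x^2/(\theta b)$. With probability $0.9$, this term has magnitude at most $|\ip{b_i}x|/2$. Hence the bucket is marked with probability $0.8$, and $i$ qualifies with high probability.

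For any fixed admissible marking, the indices qualify independently, each with probability at most $2^L100^{-L/2}=5^{-L}$. There are at most $2^{bL}$ markings. So $b$ or more indices qualify with probability at most $2^{bL}n^b5^{-bL}\le n^{-c}$.
\end{proof}

\subsection{Adaptive Sampling in Continuous Time}

Let $D=\poly(n)$ bound the row norms, put $Q=2nD^p$, and fix a large constant $c$. An \emph{epoch} starts at time $0$ from the span $F_0$ of fewer than $k$ selected rows. It uses fresh independent exponential variables $E_1,\dots,E_n$ of mean one. Let $F_\tau$ be the span at time $\tau$, and put
\[
\delta_j(\tau)=\dist(a_j,F_\tau),\qquad H_j(\tau)=\int_0^\tau\delta_j(s)^p\,ds.
\]
Row $j$ is selected when $H_j$ reaches $E_j$. Let $\tau_1$ be the time of the first selection. The epoch stops when $k$ rows have been selected in total, or at the \emph{deadline} $n^{c+2}Q\tau_1$, whichever is first.

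Given the history up to time $\tau$, the variables $E_j-H_j(\tau)$ of the unselected rows are again independent exponentials of mean one. Hence the time spent at a subspace $F$ is exponential with rate $Z(F)$, and the next row has law $\pi_F$ independently of that time. So consecutive epochs perform exact adaptive sampling.

\begin{lemma}\label{lem:epoch}
Let $B$ have rows $\lceil(n/E_j)^{1/p}\rceil a_j$. With high probability, every row $i$ selected in the epoch has $\lev_i(B)\ge L^{-3-2/p}/24$. Moreover, with high probability, if the epoch reaches its deadline, then its final subspace $F$ has $Z(F)\le Z(F_0)/Q$.
\end{lemma}
\begin{proof}
For the analysis, let the process continue until the time $\tau^*$ of the $k$-th selection. With high probability, all $E_j$ lie in $[n^{-c},n]$, we have $\tau_1\ge n^{-c}/Z(F_0)$, and the time spent at each subspace $F$ is at most $L/Z(F)$. Then for $\tau<\tau^*$,
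\begin{equation}\label{eq:hazard}
\tau Z(F_\tau)\le\sum_jH_j(\tau)\le kL.
\end{equation}
The deadline is at least $n^2Q/Z(F_0)$ and $kL\le n^2$, so the second claim follows.

For the first claim, let $\bar B$ have rows $\bar b_j=E_j^{-1/p}a_j$. Up to a common scalar, $B$ is obtained from $\bar B$ by multiplying the rows by numbers in $[1,2]$. Hence $\lev_i(B)\ge\lev_i(\bar B)/4$.

\emph{Step 1: a bound in every direction.}
Let $\Pi_t$ be the projector onto the new direction added by the $t$-th selection of the epoch, and let $M_t$ be its expectation given the earlier selections. A consequence of Lieb's theorem~\cite[Corollary 3.3]{Tro12} is that $\E\tr e^{H+X}\le\tr e^{H+\ln\E e^X}$ for fixed symmetric $H$ and random symmetric $X$. Conditionally on the earlier selections,
\[
\ln\E e^{-\Pi_t}=\ln\big(I-(1-1/e)M_t\big)\preceq-M_t/2.
\]
So $\tr\exp\big(\sum_{s\le t}(M_s/2-\Pi_s)\big)$ is a supermartingale that starts at $d$. The new directions are orthogonal, so $\sum_t\Pi_t\preceq I$. By Markov's inequality, $\sum_tM_t\preceq LI$ with high probability.

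At a subspace $F$, the quadratic form of $M_t$ at $x$ is $Z(F)^{-1}\sum_{j:a_j\notin F}\dist(a_j,F)^{p-2}\ip{a_j}x^2$ for every $x\perp F$. Multiply by the time spent at $F$ and sum. For $0<\tau<\tau^*$ and every unit vector $x\perp F_\tau$, we get
\[
\sum_j\ip{a_j}x^2\int_0^\tau\delta_j(s)^{p-2}\,ds\le L^2.
\]
Here and below, the sums range over rows with $\delta_j(\tau)>0$. The function $y^{1-2/p}$ is convex, so Jensen's inequality gives
\begin{equation}\label{eq:dir}
\tau^{2/p}\sum_jH_j(\tau)^{1-2/p}\ip{a_j}x^2\le L^2\qquad\text{for all unit }x\perp F_\tau.
\end{equation}

\emph{Step 2: the scaled matrix at a fixed time.}
Fix $\tau>0$. Whether $\tau<\tau^*$ and whether \eqref{eq:hazard} and~\eqref{eq:dir} hold at $\tau$ depend only on the history up to $\tau$. Condition on a history for which all three are true. The variables
\[
Y_j=(\tau/E_j)^{2/p}\,\one_{E_j\ge n^{-c}}
\]
are then independent. Since $E_j\ge H_j(\tau)\ge\tau\delta_j(\tau)^p$, we have $Y_j\delta_j(\tau)^2\le1$. Since $E_j-H_j(\tau)$ is exponential,
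\[
\E Y_j\le\tau^{2/p}H_j(\tau)^{1-2/p}\,\E\frac1{\max\{E_j-H_j(\tau),\,n^{-c}\}}\le L\,\tau^{2/p}H_j(\tau)^{1-2/p}.
\]
For a unit vector $x\perp F_\tau$, the sum $\sum_jY_j\ip{a_j}x^2$ therefore has terms in $[0,1]$ and mean at most $L^3$. The sum $\sum_jY_j\delta_j(\tau)^2$ has terms in $[0,1]$ and mean at most $L\sum_jH_j(\tau)\le kL^2$.

Let $x_i$ be the unit vector along the component of $a_i$ orthogonal to $F_\tau$. By the Chernoff bound, and since $\dim F_\tau\le k$, with high probability
\begin{equation}\label{eq:denominator}
\norm{\bar Bx_i}^2+\lambda(\bar B)\le6L^3\tau^{-2/p}\qquad\text{for every $i$ with }\delta_i(\tau)>0.
\end{equation}

\emph{Step 3: choosing the time.}
Let $\tau_0=n^{-c}/(2Z(F_0))$. The deadline is at most $\poly(n)\tau_0$, so at most $L/2$ grid times $2^h\tau_0$, $h\ge0$, precede it. By a union bound, \eqref{eq:denominator} holds at all such times before $\tau^*$. Suppose row $i$ is selected in the epoch at time $\tau'$. Since $\delta_i$ is nonincreasing,
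\[
E_i=H_i(\tau')\le\tau_0Z(F_0)+\sum_{\text{grid times }\tau<\tau'}\tau\,\delta_i(\tau)^p.
\]
The first term is at most $E_i/2$. So some grid time $\tau<\tau'$ has $\tau\delta_i(\tau)^p\ge E_i/L$. At that time $\ip{\bar b_i}{x_i}^2\ge(L\tau)^{-2/p}$. Together with~\eqref{eq:denominator}, this gives $\lev_i(\bar B)\ge L^{-3-2/p}/6$.
\end{proof}

\begin{lemma}\label{lem:count}
With high probability, $2\lceil\sqrt k\rceil+1$ epochs select $k$ rows. If $\rank(A)\ge2k$, two epochs suffice.
\end{lemma}
\begin{proof}
Suppose that $e$ epochs have selected only $t<k$ rows, with span $F$. Since $Z(\{0\})<Q$, Lemma~\ref{lem:epoch} gives $Z(F)<Q^{1-e}$. Extend the selected rows to a basis of the row space by $\Delta=\rank(A)-t$ further rows. The Gram determinant of this basis is a positive integer, so $1\le D^{pt}Z(F)^\Delta<Q^{k-(e-1)\Delta}$. Hence $(e-1)\Delta<k$.

If $\rank(A)\ge2k$, then $\Delta>k$ and so $e\le1$. In general, after $\lceil\sqrt k\rceil+1$ epochs we have $k-t\le\Delta<\sqrt k$, and every further epoch selects at least one row.
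\end{proof}

\begin{theorem}\label{thm:two}
For $p\in(0,2]$ there is a two-pass turnstile $n^{-c}$-sampler that returns the exact rows with high probability. It uses $\tO(dk+k^{5/2})$ bits, and $\tO(dk)$ bits under the promise $\rank(A)\ge2k$.
\end{theorem}
\begin{proof}
First suppose $\rank(A)\ge2k$. For each of two epochs, the first pass applies Lemma~\ref{lem:pool} to the matrix $B$ of Lemma~\ref{lem:epoch}, with $\theta=L^{-3-2/p}/24$. This gives a pool of $\tO(k)$ indices. The second pass stores the rows of the pools exactly. Afterwards, run each epoch on its pool alone. With high probability, the pool contains every row that the full epoch selects. In that case the two runs coincide, by induction on the selections. Lemma~\ref{lem:count} shows that $k$ rows are selected.

The sketch depends on $E_j$ only through the multiplier $\lceil(n/E_j)^{1/p}\rceil$, which we may cap at $\poly(n)$. So we generate only the multipliers during the stream. At the end, we draw the clocks of the pool rows from their conditional laws. A pool and its multipliers are computed in two scans of the row randomness, so Lemma~\ref{lem:prg} applies. The space is $\tO(dk)$ per epoch.

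Without the promise, we run a second algorithm in parallel. Draw a $2k\times n$ matrix $S$ and a $d\times2k$ matrix $G$, with independent uniform entries from a range of $\poly(n)$ integers. Store $G$ and $SA$, and generate $S$ by Lemma~\ref{lem:prg}. By the Schwartz--Zippel lemma, with high probability both $SA$ and $AG$ have rank $\min\{2k,\rank(A)\}$. So $SA$ tells us whether $\rank(A)<2k$.

Suppose it is. Then $SA$ gives the row space of $A$, and $G$ is injective on that space, so $a_j$ can be recovered from $a_jG$. Also, $BG$ and $B$ have the same column space. The scores of $BG$ with rank parameter $2k$ have $\lambda=0$, so they depend only on this column space and are at least $\lev_i(B)$. We therefore apply Lemma~\ref{lem:pool} to $BG$ with parameter $2k$, and store only $a_jG$ in the second pass. This takes $\tO(k^2)$ bits for each of the $O(\sqrt k)$ epochs in Lemma~\ref{lem:count}.
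\end{proof}

\section{Application to Row Subset Selection}\label{sec:app}

With two passes, Theorem~\ref{thm:two} transfers any probabilistic guarantee for adaptive sampling to turnstile streams, with true rows. With one pass and $\gamma=\Theta(1/k)$, the noisy process can be far from adaptive sampling. We show that it still has the approximation guarantee of Deshpande and Vempala~\cite{DV06}, by carrying the noise through their volume argument. In this section $p=2$.

\begin{theorem}\label{thm:rss}
For $1/\poly(n)\le\eta\le1$, there is a one-pass turnstile algorithm that uses $\tO(dk^2/\eta^2)$ bits and returns $(i_1,r_1),\dots,(i_k,r_k)$ with the following property. Let $F_t$ be the span of $r_1,\dots,r_t$. With probability at least $2/3$,
\[
\dist(r_t-a_{i_t},F_{t-1})\le\eta\,\dist(a_{i_t},F_{t-1})\ \text{ for all }t,\qquad
Z(F_k)\le16(k+1)!\,\norm{A-A_k}_F^2.
\]
\end{theorem}
\begin{proof}
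Let $\gamma=\eta^2/(100k)$. In round $t$, apply Theorem~\ref{thm:round} with $P$ the projector orthogonal to $F_{t-1}$. Obtain $\Theta$ from \cite[Lemma 2.1]{MRWZ20}, which estimates $\norm{AP}_F$ to a constant factor in $\tO(d)$ bits. Using Lemma~\ref{lem:prg} for each trial, the space is $\tO(dk/\gamma)$. At a cost of $0.01+n^{-c}$ in probability, we may analyze the $\gamma$-noisy process.

By~\eqref{eq:noise}, the ratio $\dist(r_t-a_{i_t},F_{t-1})^2/\dist(a_{i_t},F_{t-1})^2$ has conditional mean at most $\gamma$. So the first conclusion fails with probability at most $0.01$.

Let $y_t$ be the component of $a_{i_t}$ orthogonal to $F_{t-1}$, and let $\theta_t=\ip{r_t-a_{i_t}}{y_t}/\norm{y_t}^2$. Then $\dist(r_t,F_{t-1})\ge|1+\theta_t|\,\norm{y_t}$. Given the past, $\theta_t$ has mean zero and second moment at most $\gamma$. So $\prod_t(1+\theta_t)$ has mean $1$ and variance at most $(1+\gamma)^k-1\le0.011$. By Chebyshev's inequality, the event $\mathcal E$ that this product is at least $1/\sqrt2$ has probability at least $0.87$.

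Put $z_t=\norm{A-A_t}_F^2\le Z(F_t)$. On $\mathcal E$ we have $\prod_t\norm{y_t}^2\le2\norm{r_1\wedge\dots\wedge r_k}^2$, and therefore
\[
Z(F_k)\le\frac2{z_0\cdots z_{k-1}}\cdot\frac{\sum_j\norm{r_1\wedge\dots\wedge r_k\wedge a_j}^2}{\prod_t\pi_{F_{t-1}}(i_t)}.
\]
By symmetry and~\eqref{eq:noise}, a $\gamma$-noisy sample satisfies $\E[\norm{Tr}^2/\pi_F(i)]\le(1+\gamma)\sum_l\norm{Ta_l}^2$ for every linear map $T$. Apply this to rounds $k,k-1,\dots,1$ in turn. The expectation of the last fraction is then at most
\[
(1+\gamma)^k\sum_{l_1,\dots,l_{k+1}}\norm{a_{l_1}\wedge\dots\wedge a_{l_{k+1}}}^2=(1+\gamma)^k(k+1)!\,e_{k+1}.
\]
Here $e_{k+1}$ is the elementary symmetric polynomial of the squared singular values, and the equality is the Cauchy--Binet formula. Every monomial of $e_{k+1}$ appears in the expansion of $z_0\cdots z_k$. Hence $\E[Z(F_k)\one_{\mathcal E}]\le2.03\,(k+1)!\,z_k$. Markov's inequality adds at most $0.13$ to the failure probability, and the total is less than $1/3$.
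\end{proof}

\section{One-Pass Lower Bounds}\label{sec:lb}

In this section $p>0$ is arbitrary. Let $V$ have $s$ columns and rank $s$, and let $\sigma(V)$ be its least singular value. Running $s$ rounds of adaptive sampling on $V$ selects an invertible submatrix $V_S$. Define the \emph{gain} of the run as
\[
g=\frac{\sigma(V)}{\sigma(V_S)}\ge1.
\]
Call $V$ an \emph{$(s,M)$-matrix} if it has $s$ columns, at most $2s$ rows, entries in $\{0,1,\dots,M\}$, and $\sigma(V)\ge1$.

We use a simple anticoncentration bound. If $v\in\R^N$ is a unit vector and $z$ is uniform in $\{1,\dots,u\}^N$, then
\begin{equation}\label{eq:anti}
\Pr\big[|\ip vz|<1/(2\sqrt N)\big]\le1/u.
\end{equation}
To see this, fix all coordinates of $z$ except one with $|v_j|\ge1/\sqrt N$.

\subsection{Matrices with Exponential Gain}

\begin{lemma}\label{lem:base}
For every $\delta>0$ and all sufficiently large $\ell$, there is an $(\ell^2,M)$-matrix, for some $M$, whose gain is at least $2^\ell$ with probability at least $1-\delta$.
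\end{lemma}
\begin{proof}
Divide $\ell^2$ columns into levels $1,\dots,\ell$, with $\ell$ columns each. For each column $j$ of level $h$, include the coordinate row $R^{-h}e_j$, and give it level $h$. Include one more row $x$, of level $0$, with $x_j=(2R)^{-h}$ on the columns of level $h$. We keep $\ell$ fixed and let the integer $R$ tend to infinity.

Let $T$ be the set of columns whose coordinate rows are unselected. If $x$ is unselected, then its distance from the current span is $\norm{x_T}$, and an unselected row of level $h\ge1$ has distance $R^{-h}$. If $x$ is selected, then the row of a column $j\in T$ of level $h$ has distance
\[
R^{-h}\,\norm{x_{T\setminus\{j\}}}\big/\norm{x_T}.
\]

Say that \emph{stage $h$ begins} when the unselected rows are exactly the rows of level at least $h$ and one row of level $h-1$, which we call the leftover. Stage $1$ begins at the start. During stage $h$, suppose the leftover and $t\ge1$ rows of level $h$ are unselected. By the formulas above, the distances are
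\begin{itemize}
\item $(1+o(1))R^{-h}\sqrt t/2$ for the leftover;
\item $(1+o(1))R^{-h}$ for each unselected row of level $h$;
\item at most $R^{-h-1}$ for every other row.
\end{itemize}
If instead the leftover has been selected and at least two rows of level $h$ remain, each of them has distance at least $R^{-h}/\sqrt2$.

So, up to probability $o(1)$, stage $h+1$ is reached unless all $\ell$ rows of level $h$ are selected before the leftover. The probability of that event tends to
\[
\prod_{t=1}^\ell\frac{t}{t+2^{-p}t^{p/2}}\le\exp\big(-2^{-p-1}\ell^{\min\{1,p/2\}}\big).
\]
For large $\ell$, and then large $R$, stage $\ell+1$ is therefore reached with probability at least $1-\delta$. At that point $\ell^2$ rows are selected, and the only unselected row belongs to a column $j$ of level $\ell$. Then $\sigma(V_S)\le\norm{V_Se_j}=(2R)^{-\ell}$, whereas $\sigma(V)\ge R^{-\ell}$. Multiply the matrix by $(2R)^\ell$ to make it integral.
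\end{proof}

\begin{lemma}\label{lem:square}
There is an integer $a=a(p)$ with the following property. Let $V$ be an $(s,M)$-matrix with $s\ge2$, and put $u=s^a$. Then there is a $(2s,2u^2M^2)$-matrix whose gain $g'$ can be coupled with two independent gains $g_1,g_2$ of $V$ so that
\[
\Pr\Big[g'\ge\frac{g_1g_2}{8su^2}\Big]\ge1-\frac1s.
\]
\end{lemma}
\begin{proof}
Choose $a$ so that $u\ge8s$ and $2s^2(2s/u)^p\le1/(2s)$ for all $s\ge2$. Put $\sigma=\sigma(V)\le\sqrt{2s}M$, $\Lambda=u^2M$ and $\beta=\lfloor M\sigma\rfloor$. Consider
\[
V'=\begin{pmatrix}\Lambda V&0\\ \beta C&V\end{pmatrix},
\]
where $C$ has entries in $\{1,\dots,u\}$. All entries of $V'$ are at most $u^2M^2$.

\emph{Choice of $C$.} Let $S_1$ and $S_2$ be independent runs on $V$. Let $v_1$ be a unit right singular vector of $V_{S_1}$ and $v_2$ a unit left singular vector of $V_{S_2}$, both for the least singular value. By~\eqref{eq:anti} and averaging, we can fix $C$ so that $|v_2^\top C_{S_2}v_1|\ge1/(2s)$ with probability at least $1-1/u$.

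\emph{The run on $V'$.} Each bottom row has norm at most $\sqrt{2s}\,M\sigma u$. Suppose that only top rows have been selected, and fewer than $s$ of them. Some unit vector in the first $s$ coordinates is orthogonal to all of them, so some top row has distance at least $\Lambda\sigma/\sqrt{2s}$. Hence a bottom row is selected in the first $s$ rounds with probability at most $2s^2(2s/u)^p\le1/(2s)$.

Given that a round selects a top row, that row has the same law as in a run on $V$. After $s$ top rows are selected, the bottom rows have residual exactly $(0,V)$. So we can couple the runs so that, except with probability $1/(2s)$, the run on $V'$ selects $S_1$ on top and $S_2$ at the bottom.

The inverse of the selected submatrix then contains the block $-(\beta/\Lambda)V_{S_2}^{-1}C_{S_2}V_{S_1}^{-1}$. With total probability at least $1-1/s$, its norm is at least
\[
\frac\beta\Lambda\cdot\frac{|v_2^\top C_{S_2}v_1|}{\sigma(V_{S_1})\,\sigma(V_{S_2})}\ge\frac{g_1g_2}{4su^2\sigma}.
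\]

\emph{The least singular value of $V'$.} Suppose $\norm{V'(y,z)}=1$. The top block gives $\norm y\le1/(\Lambda\sigma)$. Since $\norm{\beta C}\le2suM\sigma$, the bottom block gives $\sigma\norm z\le1+2s/u$. So $\norm y+\norm z\le2/\sigma$, and $\sigma(V')\ge\sigma/2$. This proves the bound on $g'$. The required matrix is $2V'$.
\end{proof}

\begin{theorem}\label{thm:gain}
There is an integer $\ell=\ell(p)$ such that, for every $s=2^j\ell^2$ with $j\ge0$, some $(s,2^{O(s)})$-matrix has gain at least $2^{s/(2\ell)}$ with probability at least $0.99$.
\end{theorem}
\begin{proof}
Start from Lemma~\ref{lem:base} and apply Lemma~\ref{lem:square} repeatedly. Let $s_j=2^j\ell^2$, and let $M_j$ and $g_j$ be the entry bound and the gain after $j$ steps. Since $\log M_{j+1}\le2\log M_j+O(\log s_j)$, we have $\log M_j=O(2^j)$.

Put $\Phi_j=2^j\ell$ and $\delta_j=\E(\Phi_j-\log g_j)^+/\Phi_j$. Gains are at least $1$, so $\delta_0\le\delta$, and Lemma~\ref{lem:square} gives
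\[
\delta_{j+1}\le\delta_j+\frac1{s_j}+\frac{\log(8s_j^{2a+1})}{\Phi_{j+1}}.
\]
The increments sum to $O((\log\ell)/\ell)$. For $\delta=0.001$ and large $\ell$, we get $\delta_j\le0.005$ for all $j$. By Markov's inequality, $\log g_j\ge\Phi_j/2$ with probability at least $0.99$.
\end{proof}

\subsection{Reading a Bit of the Stream}

Let $V$ be the $(s,M)$-matrix of Theorem~\ref{thm:gain}, with $s$ sufficiently large and with rows $V_l$. Let $u=s^a$ for a large constant $a$. Apply~\eqref{eq:anti} to a left singular vector of $V_S$ for its least singular value. By averaging, we can fix a vector $z$, with one entry in $\{1,\dots,u\}$ for each row of $V$, such that
\begin{equation}\label{eq:z}
\Pr\big[\norm{VV_S^{-1}z_S}\ge2^{s/(2\ell)}/(2\sqrt s)\big]\ge0.98.
\end{equation}

Let $X\in\{-1,0,1\}^N$, and put $X_{N+1}=1$. Let $i_1,\dots,i_q\in[N]$ be distinct, where $1\le q\le s$. For a large constant $C_1$, put
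\[
\Gamma=\lceil2^{C_1s}(N+1)^{1/p}\rceil,\qquad\beta=\Gamma M,\qquad\Lambda=\beta u^2.
\]
We define a matrix with $q+s+1$ columns and full column rank. It has three kinds of rows:
\[
\begin{array}{lll}
\text{marked rows} & (\Lambda e_j,\ 0,\ X_{i_j}) & \text{for }j\in[q],\\
\text{unmarked rows} & (0,\ 0,\ X_i) & \text{for all other }i\in[N+1],\\
\text{amplifier rows} & (\beta z_l\one,\ \Gamma V_l,\ 0) & \text{for each row $l$ of $V$}.
\end{array}
\]
Let $\Sigma=\sum_jX_{i_j}$. Let $W=2^{\kappa s}$, where $\kappa=\min\{1,p/(4\ell)\}$.

\begin{lemma}\label{lem:reduce}
Let $\mathcal A$ be the event that $q+s+1$ rounds of adaptive sampling select no unmarked row. If $\Sigma=0$, then $\Pr[\mathcal A]=0$. If $\Sigma\ne0$, then $\Pr[\mathcal A]\ge0.9\,W/(W+N+1)$.
\end{lemma}
\begin{proof}
Let $\nu=(-X_{i_1},\dots,-X_{i_q},0,\Lambda)$. The marked rows are orthogonal to $\nu$. If $\Sigma=0$, so are the amplifier rows. The selected rows form a basis, so one of them must then be unmarked. From now on assume $\Sigma\ne0$.

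\emph{The first $q$ rounds.} While only marked rows have been selected, every other marked row has distance at least $\Lambda$. The rows that are not marked have total weight at most $\beta^p(1+2s(\sqrt{2s}\,u)^p)$. For large $a$, the first $q$ rounds therefore select the marked rows with probability at least $0.99$.

The orthogonal complement of their span has an orthonormal basis consisting of the middle $s$ coordinate vectors and $\nu/\norm\nu$. In this basis, the unmarked rows have the form $(0,x)$ with $|x|\le1$. The amplifier rows are $(\Gamma V_l,\mu z_l)$, where $\mu=-\beta\Sigma/\norm\nu$ satisfies $1/(2u^2)\le|\mu|\le1$.

\emph{The next $s$ rounds.} Consider a run on $V$ alone, and let $\rho_l$ be the current residual of $V_l$. Maintain a vector $y$, initially $z$, to which we apply the same row operations. That is, when row $i$ is selected, set
\[
y'_l=y_l-\frac{\ip{\rho_l}{\rho_i}}{\norm{\rho_i}^2}\,y_i.
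\]
Then $|y'_l|^p\le2^p\big(|y_l|^p+|y_i|^p\norm{\rho_l}^p/\norm{\rho_i}^p\big)$. Since $i$ is drawn proportionally to $\norm{\rho_i}^p$, this gives $\E\sum_l|y'_l|^p\le2^{p+1}\sum_l|y_l|^p$. So with probability at least $0.99$, all $|y_l|$ stay below $2^{O(s)}$ throughout the run. The implied constant does not depend on $C_1$.

Suppose the actual run has so far made the same selections as the run on $V$. Then amplifier row $l$ is congruent to $(\Gamma\rho_l,\mu y_l)$ modulo the current span. Its distance lies between $\Gamma\norm{\rho_l}$ and $\Gamma\norm{\rho_l}+|y_l|$. The unmarked rows have distance at most $1$.

Divide all weights by $\Gamma^p$. Since $\norm{\rho_l}\le2^{O(s)}$, for large $C_1$ the actual weights exceed those of the run on $V$ by at most $2^{-s}$ in total. The weights of the run on $V$ sum to at least $(2s)^{-p/2}$, because $\sigma(V)\ge1$. So we can couple the two runs for all $s$ rounds, with an additional failure probability of at most $s2^{-s}(2s)^{p/2}\le0.01$.

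\emph{The last round.} Now all $\rho_l$ are zero, and $y=z-VV_S^{-1}z_S$. Modulo the span, every row is a multiple of the same vector $(0,1)$. The multiple is $\mu y_l$ for amplifier row $l$, and it has magnitude at most $1$ for each unmarked row. On the event in~\eqref{eq:z}, we have $\max_l|\mu y_l|\ge2^{s/(2\ell)}/\poly(s)$, so $\sum_l|\mu y_l|^p\ge W$ for large $s$. The last round then selects an amplifier row with probability at least $W/(W+N+1)$. The failure probabilities above sum to $0.05$.
\end{proof}

For $k>q+s+1$, add $k-(q+s+1)$ unit rows in new columns. The rank is then exactly $k$. The new rows are orthogonal to the old ones, so the selections among the old rows have the same law as before. Thus Lemma~\ref{lem:reduce} holds for $k$ rounds. Zero rows and columns bring the matrix to size $n\times d$.

A one-pass sampler now gives a one-way protocol with public randomness. Alice knows $X$. She streams the column that holds $X$ and sends the memory state. Bob knows $i_1,\dots,i_q$. He streams all other columns, none of which depends on $X$. He accepts if the output contains no unmarked row.

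\begin{theorem}\label{thm:lb}
For sufficiently large $k\le\min\{d,n/4\}$, every one-pass $\frac13$-sampler uses $\Omega(\min\{n,2^{\kappa k/4}\})$ bits. This holds even if each entry is updated at most once and all entries are nonnegative integers bounded by $\poly(n)$.
\end{theorem}
\begin{proof}
Let $s$ be the largest size in Theorem~\ref{thm:gain} with $s\le\min\{k/2,\,2\kappa^{-1}\log n\}$. Then $W\ge\min\{2^{\kappa k/4},n\}$. Take $q=1$, $N=\lfloor\min\{W,n\}/8\rfloor-1$ and $X\in\{0,1\}^N$. The construction has at most $n$ rows, and its entries are at most $2^{O(s)}n^{1/p}=\poly(n)$.

By Lemma~\ref{lem:reduce}, Bob accepts with probability at most $1/3$ if $X_{i_1}=0$, and with probability at least $0.8-1/3>0.46$ if $X_{i_1}=1$. A constant number of independent copies lets him recover $X_{i_1}$ with probability $2/3$. This is the Index problem, whose one-way randomized communication complexity is $\Omega(N)$~\cite{KNR99}.
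\end{proof}

\subsection{Dependence on the Error}

\begin{theorem}\label{thm:lb-eps}
For sufficiently large $k\le d$, $\eps\le1/3$ and $n\ge2^k/\eps$, every one-pass $\eps$-sampler uses $\Omega(2^{\kappa k/16}\eps^{-1+O(1/k)})$ bits.
\end{theorem}
\begin{proof}
Let $s$ be as in the previous proof, so that $k/4<s\le k/2$ and $W\le n$. Let $q$ be the largest even integer with $2^{4q}\le W$. Then $q=\Theta(k)$. Put $K=2^{q+4}$. If $K\eps\ge1/8$, the previous proof gives the bound $\Omega(W)=\Omega(W^{3/4}/\eps)$. So assume $K\eps<1/8$.

Let $N$ be the largest multiple of $q$ with $N+1\le W/(4K\eps)$. The construction again has at most $n$ rows and entries bounded by $\poly(n)$. Let $X$ be uniform in $\{\pm1\}^N$. Divide $[N]$ into $q$ equal blocks, and let $i_j$ be an independent uniform element of block $j$. If $\Sigma=0$, Bob accepts with probability at most $\eps$. Otherwise, Lemma~\ref{lem:reduce} shows that he accepts with probability at least $2.4K\eps-\eps\ge2K\eps$. Since $\Pr[\Sigma\ne0]\ge1/2$,
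\begin{equation}\label{eq:accept}
\Pr[\text{accept}]\ge K\eps,\qquad\Pr[\text{accept and }\Sigma=0]\le\eps.
\end{equation}

Suppose the message has $m$ bits. Fix the public randomness, and put $\delta=2^{-q-1}/q$. We split the inputs that produce each message into dense pieces, following~\cite{GLMWZ16}. Let $\mathcal R$ be the set of such inputs not yet assigned to a piece. While $|\mathcal R|\ge\eps2^{N-m}$, choose a maximal set $J\subseteq[N]$ on which some pattern has frequency at least $2^{-(1-\delta)|J|}$ in $\mathcal R$. The inputs of $\mathcal R$ with that pattern form the next piece. Over all messages, the inputs that are never assigned have probability at most $\eps$.

The size of a piece lies between $2^{-(1-\delta)|J|}\eps2^{N-m}$ and $2^{N-|J|}$. Hence
\[
|J|\le P:=\big(m+\log(1/\eps)\big)/\delta.
\]
By maximality, within the piece every pattern on $t$ coordinates outside $J$ has probability at most $2^{-(1-\delta)t}$. For $t\le q$, summing this over all other patterns shows that each pattern has probability at least $2^{-t}-(2^{\delta q}-1)\ge2^{-q-1}$.

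The randomness, the piece and the indices $i_1,\dots,i_q$ determine Bob's answer. If at most $q/2$ of the indices lie in $J$, then some pattern on the other indices makes $\Sigma=0$. So in that case $\Sigma=0$ has conditional probability at least $2^{-q-1}$. More than $q/2$ of the indices lie in $J$ with probability at most $2^q(qP/N)^{q/2}$. Now~\eqref{eq:accept} gives
\[
K\eps\le\eps+2^{q+1}\eps+2^q(qP/N)^{q/2}.
\]
Therefore $qP/N\ge\eps^{2/q}$, and
\[
m+\log(1/\eps)\ge\frac{\delta N\eps^{2/q}}q=\Omega\big(W4^{-q}q^{-2}\eps^{-1+2/q}\big)=\Omega\big(W^{1/4}\eps^{-1+2/q}\big).
\]
For large $k$, the term $\log(1/\eps)$ is negligible compared with the right-hand side.
\end{proof}

\end{document}
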